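# Matrices coupled in an infinite chain. Eigenvalue density, spacing functions and the Kosterlitz–Thouless transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n\times n$ complex hermitian matrices coupled in a homogeneous chain with a confining polynomial potential. The length of the chain tends to infinity first, and then $n$. For every such potential, the eigenvalue density and the free energy are given by an obstacle problem in the plane. At bulk points and regular edges, the joint spacing functions of bounded rescaled intervals become products of sine and Airy spacing functions. For the symmetric quartic double well we prove that there is a Kosterlitz–Thouless transition at lattice spacing $\epsilon=1$. When the Fermi level is tuned to the closing of the central gap, the spacing functions there are those of fermions in an inverted oscillator if $\epsilon<1$, and of independent Painlevé II processes if $\epsilon>1$. The critical Fermi level has an essential singularity at $\epsilon=1$, whose exponent we compute.

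## 1. Introduction

We begin with the results on one matrix that will be needed. Take the probability density $\exp[-{\rm tr}\,U^0(A)/\hbar]$ and the size $n=\tau/\hbar+1$. The eigenvalues form a determinantal process, whose kernel $K^0_\tau$ is that of the projection of $L^2(\mathbb R)$ on
$$\mathcal H^0_\tau:=\{Pe^{-U^0/2\hbar}:\ P\text{ a polynomial},\ \deg P\le\tau/\hbar\}.\tag{1.1}$$
Write $z=x+iy$. Let $\phi^0_\tau$ be the largest subharmonic function on $\mathbb C$ which is at most $U^0$ on $\mathbb R$ and at most $2\tau\log|z|+O(1)$ at infinity. Then [2]
$$\Delta\phi^0_\tau=4\pi\rho^0_\tau(x)\,dx,\qquad \partial_\tau\phi^0_\tau=2g_\tau.\tag{1.2}$$
Here $\rho^0_\tau$ is the limiting density, of mass $\tau$, and $g_\tau$ is the Green function of the complement of its support, with pole at infinity.

By a kernel $K$ *viewed at* $(x_0,\ell)$ we mean $\ell K(x_0+\ell\xi,x_0+\ell\xi')$. The following limits hold locally uniformly as $\hbar\to0$.

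* For $U^0=x^2/2$ one has $\rho_1^0=\sqrt{4-x^2}/2\pi$. If $\tau=1+o(\hbar^{2/3})$, then $K_\tau^0$ viewed at $(0,\pi\hbar)$ tends to the sine kernel, and viewed at $(2,\hbar^{2/3})$ to the Airy kernel [3].
* For $U^0=x^4/4-x^2$ one has $\rho_1^0=x^2\sqrt{4-x^2}/2\pi$. If $\tau=1+(s+o(1))\hbar^{2/3}$, then $K_\tau^0$ viewed at $(0,\hbar^{1/3})$ tends to a kernel $K_s^{\rm II}$. This kernel is continuous in $s$ and is built from the Hastings–McLeod solution of Painlevé II [4].

Now let $U$ be a non-constant real polynomial of even degree with positive leading coefficient. Consider the chain with density proportional to
$$\exp\Big[-\frac1\hbar{\rm tr}\Big\{\sum_{j=-N}^NU(A_j)+\frac12\sum_{j=-N}^{N-1}(A_{j+1}-A_j)^2\Big\}\Big].\tag{1.3}$$
Its spacing function $E(k_1,I_1;\dots;k_p,I_p)$ is the probability that, for each $j=1,\dots,p$, exactly $k_j$ eigenvalues of $A_j$ lie in $I_j$. Eynard and Mehta [5] found the correlation functions of a finite chain. Mahoux, Mehta and Normand [1] wrote the generating function of its spacing functions as a determinant. They remarked that the formulas for a single member of the chain look like those for one matrix, and they took the large $n$ limit of the density in the Gaussian case.

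Later rigorous work on large $n$ concerns a fixed number of matrices. It includes the leading order of the free energy [6], local universality for two matrices with one quartic potential [7], and local universality at weak coupling [8].

The infinite chain describes a string on a one-dimensional lattice. Gross and Klebanov, and Parisi [9], argued that below a critical lattice spacing it has the critical behaviour of matrix quantum mechanics ($c=1$). Above that spacing one expects the behaviour of a single matrix ($c=0$), and the change should be a Kosterlitz–Thouless transition. The closest work to ours is that of Matytsin and Zaugg [10]. They derived a functional equation for the density by a saddle point argument, and used local and special solutions of it to predict the critical exponents. We know of no earlier proof of this picture for the probability measure (1.3).

To state the results, introduce the operator on $L^2(\mathbb R)$ with kernel
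$$T(x,x'):=(2\pi\hbar)^{-1/2}\exp\Big[-\frac{(x-x')^2+U(x)+U(x')}{2\hbar}\Big].\tag{1.4}$$
Its eigenvalues are $e^{-\mu_k/\hbar}$, with $\min U\le\mu_0<\mu_1<\cdots$. We fix the size of the matrices through a Fermi level $\mu$:
$$n=\#\{k:\mu_k<\mu\}.\tag{1.5}$$
Every $n$ arises in this way. *In all the theorems, $N\to\infty$ first. Then $\hbar\to0$ and $\mu\to\bar\mu>\min U$. The numbers $p,k_j$ and the bounded intervals $I_j$ are fixed.*

Let $\phi_\mu$ be the largest subharmonic function on $\mathbb C$ such that
$$\phi\le 2y^2+\mu\ \text{ on }\mathbb C,\qquad\phi\le U\ \text{ on }\mathbb R.\tag{1.6}$$
Put $\Omega_\mu:=\{\phi_\mu<2y^2+\mu\}$ and $J_\mu:=\{x\in\mathbb R:U(x)<\mu\}$.

**Theorem 1.** *The part of $\Delta\phi_\mu$ carried by $\mathbb R$ is $4\pi\rho_\mu(x)dx$, where $\rho_\mu$ is bounded, continuous on $J_\mu$ and zero elsewhere. The function*
$$t(\mu):=\int\rho_\mu\,dx=\frac1\pi{\rm Area}\,\Omega_\mu\tag{1.7}$$
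*is an increasing homeomorphism of $[\min U,\infty)$ onto $[0,\infty)$. One has $\hbar n\to t(\bar\mu)$, and $\hbar$ times the one-point function of $A_1$ tends to $\rho_{\bar\mu}$ in $L^1$. The scaled free energy per matrix, $\hbar\sum_{k<n}\mu_k$, tends to $\int_{\min U}^{\bar\mu}\mu\,dt(\mu)$.*

**Theorem 2.** *For each $j=1,\dots,p$, let $(x_j,\ell_j)$ be of one of the following kinds.*

*(i) The point $x_j$ is fixed, $\rho_{\bar\mu}(x_j)>0$, and $\ell_j=\hbar/\rho_{\bar\mu}(x_j)$.*

*(ii) At some $b\in J_{\bar\mu}$ one has $\rho_{\bar\mu}(x)\sim(\alpha/\pi)\sqrt{b-x}$ as $x\uparrow b$, with $\alpha>0$. The point $x_j$ is the edge of the support of $\rho_\mu$ near $b$, and $\ell_j=(\hbar/\alpha)^{2/3}$.*

*Then*
$$E(k_1,x_1+\ell_1I_1;\dots;k_p,x_p+\ell_pI_p)\to\prod_{j=1}^pE_j(k_j,I_j),\tag{1.8}$$
*where $E_j$ is the spacing function of the sine kernel in case (i) and of the Airy kernel in case (ii).*

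Left edges follow by reflection.

Next let $x_0$ be a local maximum of $U$ with $U''(x_0)=-4\epsilon^2$, $\epsilon>0$. Define
$$\mu_c:=\inf\{\mu:\phi_\mu(x_0)=U(x_0)\}.$$

**Theorem 3.** *If $\bar\mu<\mu_c$, some fixed neighbourhood of $x_0$ is free of eigenvalues of $A_1$ with probability $1-O(e^{-c/\hbar})$.*

*(a) Suppose that $\epsilon=\sin(\theta/2)$ with $0<\theta<\pi$, and that*
$$U(x)-U(x_0)>-2(x-x_0)^2\quad\text{for all }x\ne x_0.\tag{1.9}$$
*Then $\mu_c=U(x_0)$. Let $\mu=\mu_c+(s+o(1))\theta\hbar$, $x_j=x_0$ and $\ell_j=(\hbar/\sin\theta)^{1/2}$. The left side of (1.8) tends to the spacing function of the determinantal process with kernel*
$$K_{ij}=\begin{cases}e^{\theta(j-i)(H-s)}\,\mathbf 1(H<s),&i\le j,\\ -e^{\theta(j-i)(H-s)}\,\mathbf 1(H>s),&i>j,\end{cases}\qquad H:=-\frac12\Big(\frac{d^2}{d\xi^2}+\xi^2\Big).\tag{1.10}$$

*(b) If $\epsilon>1$, then $\mu_c>U(x_0)$.*

The process (1.10) is the Fermi sea of the continuous $c=1$ model [11], observed at the times $j\theta$. Condition (1.9) holds at every maximum if $U''>-4$ everywhere.

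For the model of [10], where $\epsilon$ is the lattice spacing, we also determine the other phase.

**Theorem 4.** *Let $U=x^4-2\epsilon^2x^2$ and $x_0=0$. If $\epsilon\le1$ then $\mu_c=0$, and if $\epsilon<1$ Theorem 3(a) applies. For $\epsilon>1$ the following hold.*

*(a) $0<\mu_c<\infty$, the support of $\rho_{\mu_c}$ is an interval, and $\rho_{\mu_c}(x)\sim c_0x^2$ at the origin, with $c_0>0$.*

*(b) There are $c_1,c_2>0$ with the following property. If $\mu=\mu_c+c_1(s+o(1))\hbar^{2/3}$, $x_j=0$ and $\ell_j=c_2\hbar^{1/3}$, then (1.8) holds with $E_j$ the spacing function of $K_s^{\rm II}$.*

*(c) As $\epsilon\downarrow1$,*
$$\mu_c=\exp\Big[-\frac{\pi^2+o(1)}{2\sqrt{\epsilon^2-1}}\Big].\tag{1.11}$$

The critical windows are expressed through $\mu$, and we relate $\mu$ to $n$ asymptotically only to leading order. We do not determine the critical spacing functions at $\epsilon=1$.

The main step is to recognise the Fermi–Dirac function of $T$ as the Bergman kernel of a measure carried partly by the real line and partly by the plane. The link between Bergman kernels and obstacle problems is familiar from normal matrices [12], and normal matrices have been related to the continuous $c=1$ model in [13]. The comparison of reproducing kernels in section 4 follows ideas of Lubinsky and Totik [14]. The threshold $\epsilon=1$ turns out to be that of Hardy's uncertainty principle [15].

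## 2. The generating function of the infinite chain

One has $T=B^*B$, with $B:=e^{\hbar\partial^2/4}e^{-U/2\hbar}$. Both $B$ and $B^*$ are injective. The operator $T$ is of trace class, with norm at most $e^{-\min U/\hbar}$. Let $\psi_k$ be its real orthonormal eigenfunctions.

By Eq. (1.15) of [1], the eigenvalue density of (1.3) is a product of determinants $\det[T(x_{jr},x_{j+1,s})]$, with a factor $\prod_{r<s}(x_s-x_r)\prod_re^{-U(x_r)/2\hbar}$ at each end. All these factors are positive on ordered configurations. By Jentzsch's theorem, the top eigenvalue of the $n$th exterior power of $T$ is simple, and its eigenfunction $\det[\psi_k(x_r)]_{k<n}$ has constant sign there. Hence the $\mu_k$ are distinct, and as $N\to\infty$ each half of the chain may be replaced by this eigenfunction.

Let $\chi_j$ be the characteristic function of $I_j$. The generating function $R:=\langle\prod_{j=1}^p\prod_r[1+a_j\chi_j(x_{jr})]\rangle$ of [1] becomes
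$$R=\det\Big[e^{(p-1)\mu_k/\hbar}\big\langle\psi_k,(1+a_1\chi_1)T(1+a_2\chi_2)\cdots T(1+a_p\chi_p)\psi_l\big\rangle\Big]_{k,l<n}.\tag{2.1}$$
By the Eynard–Mehta theorem [5], this is the Fredholm determinant $\det(1+K_{ij}a_j\chi_j)$, where
$$K_{ij}(x,x')=\begin{cases}\sum_{k<n}e^{-|i-j||\mu_k-\mu|/\hbar}\psi_k(x)\psi_k(x'),&i\le j,\\ -\sum_{k\ge n}e^{-|i-j||\mu_k-\mu|/\hbar}\psi_k(x)\psi_k(x'),&i>j.\end{cases}\tag{2.2}$$
The spacing functions are the Taylor coefficients of $R$ at $a_1=\dots=a_p=-1$. By Hadamard's inequality, they converge whenever the rescaled kernels $\sqrt{\ell_i\ell_j}\,K_{ij}(x_i+\ell_i\xi,x_j+\ell_j\xi')$ converge locally uniformly.

The Bargmann transform [16], $h\mapsto F=e^{\hbar\partial^2/4}h$, maps $L^2(\mathbb R)$ onto the entire functions for which the following integral is finite, and
$$\|h\|^2=\Big(\frac2{\pi\hbar}\Big)^{1/2}\int_{\mathbb C}|F|^2e^{-2y^2/\hbar}dx\,dy,\qquad|F(z)|^2\le\frac{e^{2y^2/\hbar}}{\sqrt{2\pi\hbar}}\|h\|^2.\tag{2.3}$$
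Let $\mathcal H_\mu$ be the space of entire functions with the norm
$$\|f\|_\mu^2:=\int_{\mathbb R}|f|^2dx+\Big(\frac2{\pi\hbar}\Big)^{1/2}\int_{\mathbb C}|f|^2e^{({\rm Re}\,U-2y^2-\mu)/\hbar}dx\,dy.\tag{2.4}$$
Its elements are the functions $f=B^*h$, and the second term equals $e^{-\mu/\hbar}\|h\|^2$.

Now $\psi_k=B^*h_k$, where the $h_k=e^{\mu_k/\hbar}B\psi_k$ form an orthogonal basis of $L^2$ with $\|h_k\|^2=e^{\mu_k/\hbar}$. So the $\psi_k$ form an orthogonal basis of $\mathcal H_\mu$, and its reproducing kernel is
$$\Gamma_\mu(x,x')=\sum_k\frac{\psi_k(x)\psi_k(x')}{1+e^{(\mu_k-\mu)/\hbar}}.\tag{2.5}$$

Compare the coefficients in (2.2) and (2.5). In the sense of positive definite kernels, $K_{jj}\le2\Gamma_\mu$, and for every $\delta>0$
$$\Gamma_{\mu-\delta}-2e^{-\delta/\hbar}\Gamma_\mu\le K_{jj}\le(1+e^{-\delta/\hbar})\Gamma_{\mu+\delta}.\tag{2.6}$$
For $i\ne j$, the Cauchy–Schwarz inequality gives
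$$|K_{ij}(x,x')|^2\le C\,(\Gamma_{\mu+\hbar}-\Gamma_\mu)(x,x)\,(\Gamma_{\mu+\hbar}-\Gamma_\mu)(x',x').\tag{2.7}$$

## 3. The obstacle problem

Constants below are locally uniform in $\mu$, and $\hbar\le1$. We use an elementary estimate of harmonic measure. Suppose that a subharmonic function is at most $M>0$ on a unit disc centred on $\mathbb R$, and at most $0$ on its real diameter. Then it is at most $CM|y|$ on the concentric disc of radius $1/2$.

Call a subharmonic function *admissible* if it satisfies (1.6). By the estimate, all admissible functions satisfy $\phi\le{\rm Re}\,U+C|y|$ on a given bounded set. The upper regularisation of their supremum is therefore admissible, and $\phi_\mu$ exists. It is even in $y$ and bounded below. Put
$$\Phi_\mu:=\phi_\mu-{\rm Re}\,U,\qquad u_\mu:=2y^2+\mu-\phi_\mu,\qquad S_\mu:=\{x\in\mathbb R:\Phi_\mu(x)=0\}.$$
Then
$$\Phi_\mu\le C|y|\ \text{ on bounded sets},\qquad0\le\phi_{\mu'}-\phi_\mu\le\mu'-\mu\quad(\mu'\ge\mu).\tag{3.1}$$
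In particular the open set $\Omega_\mu$ and the compact set $S_\mu\subset\{U\le\mu\}$ increase with $\mu$.

For large $r$, the function
$$2y^2+\mu-\big(2r^2\log(r/|z|)+|z|^2-r^2\big)\mathbf 1_{|z|<r}$$
is admissible. Hence $\Omega_\mu$ is bounded.

Poisson modification shows that $\phi_\mu$ is harmonic in $\Omega_\mu\setminus S_\mu$. Away from $S_\mu$ it thus solves the classical obstacle problem. There it is locally $C^{1,1}$, and its Laplacian is $4$ times the characteristic function of the complement of $\Omega_\mu$ [17].

By (3.1) and Jensen's formula, $\Delta\phi_\mu$ gives mass $O(r)$ to a disc of radius $r$ centred on $S_\mu$. Its restriction to $\mathbb R$ is therefore $4\pi\rho_\mu dx$, with $\rho_\mu$ bounded and supported in $S_\mu$. We get
$$\Delta u_\mu=4\cdot\mathbf 1_{\Omega_\mu}dx\,dy-4\pi\rho_\mu dx.\tag{3.2}$$
Since $u_\mu$ has compact support, the total mass of (3.2) is zero. This is (1.7).

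The set $J_\mu$ lies in $\Omega_\mu$. Near it, $\Phi_\mu$ is $2\int\log|z-\xi|\rho_\mu(\xi)d\xi$ plus a harmonic function. So $G_\mu:=2\partial_z\Phi_\mu$ is locally in the Hardy class $H^2$ of the upper half plane, with boundary values $\Phi_\mu'(x)-2\pi i\rho_\mu(x)$. Almost everywhere one of these two terms vanishes, so $G_\mu^2$ is real on the axis. By reflection it extends to a function $Q_\mu$ holomorphic near $J_\mu$, and
$$2\pi\rho_\mu=\sqrt{\max(-Q_\mu,0)}\quad\text{on }J_\mu.\tag{3.3}$$
This is the structure known for one matrix [18].

On a small circle $|z-x_0|=r$ with $x_0\in J_\mu$, interior estimates and (3.1) give $|Q_\mu-Q_{\mu'}|\le C|\mu-\mu'|/y^2$ for $\mu'$ near $\mu$. Multiply by $((z-x_0)^2-r^2)^2$, whose modulus on the circle is $4r^2y^2$. The maximum principle gives
$$|Q_\mu-Q_{\mu'}|\le C|\mu-\mu'|\quad\text{near }x_0.\tag{3.4}$$

**Lemma 1.** *For $f\in\mathcal H_\mu$ one has $|f|^2\le C\hbar^{-1}e^{\Phi_\mu/\hbar}\|f\|_\mu^2$ on $\mathbb C$. The same holds in $\mathcal H^0_\tau$, for $\tau$ near $1$, with $\Phi^0_\tau:=\phi^0_\tau-{\rm Re}\,U^0$.*

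*Proof.* Let $\|f\|_\mu=1$. The function $\hbar\log\int_{-1}^1|f(z+\xi)|^2d\xi$ is subharmonic and nonpositive on $\mathbb R$. By (2.3) it is locally bounded above, uniformly in $\hbar$. Hence it is at most $C|y|$ on bounded sets.

The mean value inequality on discs of radius $\hbar$ now gives $|f(x)|^2\le C/\hbar$ for bounded real $x$. Where $U(x)\ge\mu$, the same bound follows from (2.3). Together with (2.3), this shows that $\hbar\log(\hbar|f|^2/C)+{\rm Re}\,U$ is admissible.

For one matrix, put $M=\sup_{\mathbb R}|f|^2$. The definition of $\phi^0_\tau$ gives $|f|^2\le Me^{\Phi^0_\tau/\hbar}$. The supremum is thus attained in a fixed bounded set, near which $\Phi^0_\tau\le C|y|$. Cauchy's estimate gives $|f'|\le C\sqrt M/\hbar$ on the axis there, whence $M\le C\|f\|^2/\hbar$. ∎

It follows that
$$K_{jj}(x,x)\le2\Gamma_\mu(x,x)\le C\hbar^{-1}e^{\Phi_\mu(x)/\hbar}.\tag{3.5}$$
If $\bar\mu<\mu_c$, then $\Phi_\mu\le-c$ near $x_0$, by upper semicontinuity and (3.1). This proves the first assertion of Theorem 3.

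## 4. Comparison with one matrix

By a *system* $(\mathcal H,\Phi,\Gamma)$ we mean either $(\mathcal H_\mu,\Phi_\mu,\Gamma_\mu)$ or $(\mathcal H^0_\tau,\Phi^0_\tau,K^0_\tau)$. In the second case $U^0$ is one of the two potentials of section 1, and $\tau\in\hbar\mathbb N$ tends to $1$.

In the next lemma, $x_0$ is real and $\zeta$ is a conformal map near $x_0$, real and increasing on the axis. Both may depend on $\hbar$, provided they converge to objects of the same kind. We write $O(\hbar^\infty)$ for a quantity smaller than every power of $\hbar$.

**Lemma 2.** *Take two systems, numbered 1 and 2. If the second is the chain, assume $\lim x_0\in J_{\bar\mu}$. Put $\delta=\hbar^{9/10}$. Suppose that, for a sufficiently small fixed $r$,*
$$\Phi^1\circ\zeta\le\Phi^2-\delta|y|\qquad\text{for }r\le|z-x_0|\le2r.\tag{4.1}$$
*Put $m(z)=\sqrt{\zeta'(z)}\,e^{-\delta(z-x_0)^2/2\hbar}$. Then, as quadratic forms on any two real points within distance $r/2$ of $x_0$,*
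$$m(x)m(x')\,\Gamma^1(\zeta(x),\zeta(x'))\le\Gamma^2(x,x')+O(\hbar^\infty).\tag{4.2}$$

*Proof.* Let $f_1$ be a unit vector of $\mathcal H^1$. Put $f=m\cdot(f_1\circ\zeta)$ on the disc $D=\{|z-x_0|<2r\}$, where $r\le1/4$. Then $\int_{D\cap\mathbb R}|f|^2\le1$.

On the annulus in (4.1) one has ${\rm Re}(z-x_0)^2\ge r^2-|y|$. So Lemma 1 gives there
$$|f|^2\le C\hbar^{-1}e^{(\Phi^2-\delta r^2)/\hbar}=O(\hbar^\infty)\,e^{\Phi^2/\hbar}.$$

Let $0\le\chi\le1$ be smooth, supported in $D$, and equal to $1$ for $|z-x_0|\le r$. Hörmander's theorem [19] says that for any subharmonic $\varphi$ one can solve $\bar\partial v=f\bar\partial\chi$ with
$$\int|v|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|f\bar\partial\chi|^2e^{-\varphi}.$$
For one matrix take $\varphi=\Phi^2/\hbar$. For the chain, subtract from this a fixed smooth function which vanishes on a disc containing $\overline{\Omega_\mu}$ and equals $2\log(1+|z|^2)$ near infinity. The result is subharmonic for small $\hbar$, because $\Delta\Phi^2=4$ outside that disc.

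In both cases
$$\int|v|^2e^{-\Phi^2/\hbar}\,W=O(\hbar^\infty),\tag{4.3}$$
where $W=(1+|z|^2)^{-2}$ for one matrix and $W=1$ for the chain.

In the strip $|y|\le\hbar$ one has $e^{\Phi^2/\hbar}\le CW$. The Cauchy–Pompeiu formula gives
$$|v(x)|^2\le C\hbar^{-2}\int_{|z-x|<\hbar}|v|^2+C\hbar^2\sup_{|z-x|<\hbar}|\bar\partial v|^2.$$
Hence $v=O(\hbar^\infty)$ in both $L^2(\mathbb R)$ and $L^\infty(\mathbb R)$.

The function $f_2=\chi f-v$ is entire. For one matrix, (4.3) forces $f_2e^{U^0/2\hbar}$ to be a polynomial of degree at most $\tau/\hbar$. For the chain, the contribution of $v$ to the second term of (2.4) is $O(\hbar^\infty)$, by (4.3) and (1.6). The contribution of $\chi f$ is exponentially small if $r$ is small, since $|f|^2\le C\hbar^{-1}e^{Cr/\hbar}$ and ${\rm Re}\,U-\mu\le-c$ on $D$.

Thus $f_2\in\mathcal H^2$ has norm at most $1+O(\hbar^\infty)$, and it equals $f+O(\hbar^\infty)$ at the points considered. The quadratic form of a reproducing kernel is the supremum of $|\sum c_if(x_i)|^2$ over unit vectors $f$. Since $\Gamma^2=O(1/\hbar)$, this gives (4.2). ∎

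Note that $m(x)^2=\zeta'(x_0)(1+o(1))$ when $x-x_0=O(\hbar^{1/3})$.

*Proof of Theorem 2.* Take $U^0=x^2/2$. In case (i), by (3.3) and (3.4), $\rho_\mu$ is positive and analytic near $x_j$, and $\Phi_\mu=2\pi\,{\rm Im}\int_{x_j}^z\rho_\mu$ for $y\ge0$. In case (ii), $Q_\mu$ has a simple zero at $x_j$, and $\Phi_\mu=-{\rm Re}\int_{x_j}^z\sqrt{Q_\mu}$. Define $\zeta$ in the two cases by
$$\int_0^{\zeta(z)}\rho^0_1=\int_{x_j}^z\rho_\mu,\qquad\int_2^{\zeta(z)}\sqrt{w^2-4}\,dw=\int_{x_j}^z\sqrt{Q_\mu}.\tag{4.4}$$
Then $\zeta$ is conformal and $\Phi_\mu=\Phi^0_1\circ\zeta$. Moreover $\zeta'(x_j)\ell_j$ is asymptotic to $\pi\hbar$ in case (i) and to $\hbar^{2/3}$ in case (ii).

Choose $\tau_\pm=1\pm\hbar^{5/6}+O(\hbar)$ in $\hbar\mathbb N$. Since $g_\tau\ge c|y|$ on bounded sets, (1.2) gives
$$\Phi^0_{\tau_-}\circ\zeta+c\hbar^{5/6}|y|\le\Phi_\mu\le\Phi^0_{\tau_+}\circ\zeta-c\hbar^{5/6}|y|.$$
Apply Lemma 2 once with $\zeta$ and once with $\zeta^{-1}$. It places $\Gamma_\mu$, viewed at $(x_j,\ell_j)$, between two kernels with the same sine or Airy limit. By polarisation, $\Gamma_\mu$ has this limit locally uniformly.

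The limit is unchanged when $\mu$ is moved by $O(\hbar^{5/6})$, because by (3.4) an edge then moves by $o(\hbar^{2/3})$. So (2.6), with $\delta=\hbar^{5/6}$, gives the same limit for $K_{jj}$. By (2.7) the rescaled $K_{ij}$ tend to zero for $i\neq j$. This proves (1.8). ∎

*Proof of Theorem 1.* Fix $\mu$. We have just seen that $\hbar\Gamma_\mu(x,x)\to\rho_\mu(x)$ where $\rho_\mu(x)>0$. By (3.5), this also holds where $U(x)>\mu$.

Let $x\in J_\mu$ with $\rho_\mu(x)=0$, and let $\eta>0$. Then $|{\rm Im}\,G_\mu|\le\eta$ near $x$, so $\Phi_\mu\le\eta|y|$ there. For the Gaussian matrix, $\Phi^0_1\sim2|y|$ near $0$. Apply Lemma 2 with the chain as first system and $\zeta(z)=x+z/\eta$. It gives $\limsup\hbar\Gamma_\mu(x,x)\le\eta/\pi$.

Thus $\hbar\Gamma_\mu(x,x)\to\rho_\mu(x)$ almost everywhere. By (3.5) the left side is at most $Ce^{\mu-U(x)}$, so the convergence holds in $L^1$. In particular $\rho_\mu$ increases with $\mu$. By (3.3), (3.4) and boundedness, $\rho_\mu$ is continuous in $\mu$ as an element of $L^1$.

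Now let $\mu\to\bar\mu$. Use (2.6) with $\delta$ fixed, and then let $\delta\to0$. We obtain $\hbar K_{11}(x,x)\to\rho_{\bar\mu}$ in $L^1$, and hence $\hbar n\to t(\bar\mu)$.

The function $t$ is continuous and vanishes at $\min U$. It is positive beyond this point, since $\Omega_\mu$ is open and contains $J_\mu$. Suppose that $t(\mu)=t(\mu')$ with $\min U<\mu<\mu'$. By monotonicity the right sides of (3.2) agree, so $u_\mu=u_{\mu'}$. But on $S_\mu$ one has $u_\mu=\mu-U<\mu'-U\le u_{\mu'}$. So $t$ is strictly increasing.

For fixed $z$, the maximum principle in a large disc slit along $[-1,1]$ gives $\phi_\mu(z)\le(1-c)\mu+C$ for $\mu>0$, with $c>0$ and $C$ independent of $\mu$. Hence the sets $\Omega_\mu$ exhaust the plane, and $t\to\infty$.

Finally, $\mu_k\to t^{-1}(t')$ whenever $\hbar k\to t'>0$. The limit of the free energy follows by bounded convergence. ∎

## 5. The inverted oscillator

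We prove Theorem 3(a), taking $x_0=0$ and $U(0)=0$. If $U\ge-2x^2$, the function $-2\,{\rm Re}\,z^2$ is admissible for $\mu=0$. Since $\phi_\mu(0)\le\mu$, this gives $\mu_c=0$. The same argument covers $\epsilon\le1$ in Theorem 4.

The operator $H$ is essentially self-adjoint on the Schwartz space and has no eigenvalues. Its Mehler kernel is
$$M_\sigma(\xi,\xi'):=(2\pi\sin\sigma)^{-1/2}\exp\Big[-\frac{(\xi^2+\xi'^2)\cos\sigma-2\xi\xi'}{2\sin\sigma}\Big].\tag{5.1}$$
Gaussian integration gives $M_\sigma M_{\sigma'}=M_{\sigma+\sigma'}$ for $\sigma,\sigma'>0$ with $\sigma+\sigma'<\pi$.

Viewed at $(0,\ell)$, with $\ell=(\hbar/\sin\theta)^{1/2}$, the kernel $T$ is $m(\xi)M_\theta(\xi,\xi')m(\xi')$, where now
$$m(\xi):=\exp\Big[-\frac{U(\ell\xi)+2\epsilon^2\ell^2\xi^2}{2\hbar}\Big].$$
Thus the rescaled $T$ equals $B_\hbar^*B_\hbar$, where $B_\hbar$ has the kernel
$$M_{\theta/2}(\xi,\xi')\,m(\xi')={\rm const}\cdot\exp\Big[-\frac{(\xi\cos\frac\theta2-\xi')^2}{\sin\theta}\Big]\,e^{-U(\ell\xi')/2\hbar}.\tag{5.2}$$
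The first exponential in (5.2) is the kernel of a fixed bounded operator.

By (1.9) and $\epsilon<1$, there is $\alpha<1$ with $U\ge-2\alpha x^2$. Therefore $m\to1$ pointwise, and
$$m(\xi)\le e^{a\xi^2}\qquad\text{with a fixed }a<\tfrac12\cot\tfrac\theta2.\tag{5.3}$$

For real $\lambda$, put $f_{\sigma,\lambda}:=M_\sigma(\cdot,\lambda)$. In the strip $0<{\rm Re}\,\sigma<\pi/2$ this is a Schwartz function, holomorphic in $\sigma$, and $\partial_\sigma f=-Hf$. Hence $e^{-ivH}f_{\sigma,\lambda}=f_{\sigma+iv,\lambda}$ for real $v$. By analytic continuation, the self-adjoint operator $B_0:=e^{-\theta H/2}$ satisfies
$$B_0f_{\sigma,\lambda}=f_{\sigma+\theta/2,\lambda}\qquad\text{for }0<{\rm Re}\,\sigma<(\pi-\theta)/2.\tag{5.4}$$

Let $\mathcal D$ be the span of the $f_{\sigma,\lambda}$ with $\lambda\in\mathbb R$ and $0<\sigma<\sigma_0$, where $\sigma_0$ is small. We claim that $\mathcal D$ is a core for $B_0$. Let $h$ be orthogonal to $\mathcal D$ in the graph inner product. By analyticity, it is orthogonal in that product to every $f_{\sigma+iv,\lambda}$. So, with $P$ the spectral resolution of $H$, the finite measure $(1+e^{-\theta w})\,d\langle h,P(w)f_{\sigma,\lambda}\rangle$ has zero Fourier transform. It follows that $\langle h,f_{\sigma,\lambda}\rangle=0$ for all $\lambda$. The translates of a Gaussian span a dense subspace, so $h=0$.

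If $\sigma_0$ is small enough, (5.2), (5.3) and dominated convergence give, in $L^2$,
$$B_\hbar f_{\sigma,\lambda}\to f_{\sigma+\theta/2,\lambda},\qquad B_\hbar^*f_{\sigma,\lambda}=mf_{\sigma+\theta/2,\lambda}\to f_{\sigma+\theta/2,\lambda}.$$
Thus
$$e^{\mu/2\hbar}\begin{pmatrix}0&B_\hbar^*\\B_\hbar&0\end{pmatrix}\to e^{\theta s/2}\begin{pmatrix}0&B_0\\B_0&0\end{pmatrix}$$
on a core of the limit. This implies strong resolvent convergence [20].

Apply even functions to these operators. Since $H$ has no eigenvalues, we find that $F(e^{\mu/\hbar}T)$, rescaled, tends strongly to $F(e^{-\theta(H-s)})$ for every bounded $F$ that is continuous except for a jump at $1$. The kernels (2.2) are of this form, and their limits are (1.10).

For these functions $|F(w)|\le w$. Hence, for complex arguments,
$$|K_{ij}(z,z')|^2\le e^{2\mu/\hbar}\,T(z,\bar z)\,T(z',\bar z').$$
The rescaled kernels are therefore entire and locally bounded, uniformly in $\hbar$. By Montel's theorem their convergence is locally uniform. ∎

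## 6. The essential singularity

Again take $x_0=0$ and $U(0)=0$. Write $\phi=-2\,{\rm Re}\,z^2-v$. Then $\phi$ is admissible exactly when $v$ is superharmonic and
$$v\ge-2x^2-\mu\ \text{ on }\mathbb C,\qquad v\ge-2x^2-U\ \text{ on }\mathbb R.\tag{6.1}$$

**Lemma 3.** *Fix $\Lambda>\pi^2/2$, and let $\nu>0$ be small enough, depending only on $\Lambda$. If $U(x)\le-(2+\nu^2/2)x^2$ for $|x|\le r_1$, then*
$$\mu_c\ge c\,\nu\,r_1^2\,e^{-2\Lambda/\nu},\qquad c=c(\Lambda)>0.$$

*Proof.* Let $v$ correspond to $\phi_0$. By (3.1), $\mu_c\ge v(0)$. Put $L=\Lambda/\nu$, $\omega=\pi/2L$ and $r_0=r_1e^{-L}$. On the quarter disc $|Z|<e^L$, $0<\arg Z<\pi/2$, consider
$$X(Z):=r_0Z\cos(\omega\log Z),\qquad w:=r_0^{-2}\,v\circ X.$$
The function $w$ is superharmonic. By (6.1) it satisfies on the boundary
$$w(e^l)\ge\tfrac12\nu^2e^{2l}\cos^2\omega l,\qquad w(ie^l)\ge-2\sinh^2(\pi\omega/2)\,e^{2l}\sin^2\omega l,$$
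and $w\ge-C\nu^2e^{2L}$ on the arc. All these lower bounds are $O(\nu^2|Z|^2)$.

Let $1/2\le|Z|\le2$. The map $Z\mapsto Z^2$ takes the quarter disc to a half disc, whose Poisson kernel is explicit. It shows that the arc has harmonic measure $O(e^{-2L})$ from $Z$. On either straight side, for $1\le l\le L$, the harmonic measure is
$$\frac2\pi\,{\rm Im}(Z^2)\,e^{-2l}\big[1+O(e^{-2l}+e^{4(l-L)})\big]\,dl.$$
The arc, the parts $l<1$ and the error terms together contribute $O(\nu^2)$. Therefore
$$w(Z)\ge\frac L{2\pi}(\nu^2-\pi^2\omega^2)\,{\rm Im}\,Z^2-C\nu^2=\frac{\Lambda\nu}{2\pi}\Big(1-\frac{\pi^4}{4\Lambda^2}\Big){\rm Im}\,Z^2-C\nu^2.$$
The coefficient of ${\rm Im}\,Z^2$ is positive.

Near the unit quarter circle, $X(Z)/r_0=Z+O(\nu^2)$. Hence
$$r_0^{-2}\,v(r_0e^{i\vartheta})\ge c\nu|\sin2\vartheta|-C\nu^2$$
in the first quadrant, except on arcs of angle $O(\nu^2)$. On those arcs we use $v\ge-2r_0^2$. The other quadrants are treated in the same way. Since $v(0)$ is at least the mean of $v$ on the circle $|z|=r_0$, we get $v(0)\ge c\nu r_0^2$. ∎

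If $\epsilon>1$, the hypothesis of Lemma 3 holds for small $\nu$ and $r_1$. This proves Theorem 3(b).

For the quartic potential put $\nu_0=2\sqrt{\epsilon^2-1}$. Apply the lemma with $\nu=(1-\eta)\nu_0$ and $r_1^2=(\nu_0^2-\nu^2)/2$. Since $\eta>0$ and $\Lambda>\pi^2/2$ are arbitrary, $\liminf\nu_0\log\mu_c\ge-\pi^2$. The next lemma gives the opposite bound, and so proves (1.11).

**Lemma 4.** *Fix $0<\Lambda<\pi^2/2$. If $U=x^4-(2+\nu^2/2)x^2$ and $\nu$ is small, then $\mu_c\le e^{-2\Lambda/\nu}$.*

*Proof.* Choose a function $\kappa$ which is bounded and holomorphic in a strip around $\mathbb R$, real on $\mathbb R$ with positive infimum, and such that
$$\pi\kappa'>1+\kappa^2\quad\text{on }[-\Lambda,0].\tag{6.2}$$
To obtain it, take $\tan(\alpha(\sigma+\Lambda)+\eta)$ on this interval, with $\alpha>1/\pi$, $\eta>0$ and $\alpha\Lambda+\eta<\pi/2$. Extend it to a positive $C^1$ function that is constant near $\pm\infty$, and convolve with a narrow Gaussian.

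In the first quadrant put $q=z/(1+z)$ and
$$h(z):=\tfrac12\nu^2+i\nu\,\kappa(\nu\log z)+M\nu^2(3iq-q^2),\qquad v:={\rm Re}(z^2h),$$
where the constant $M>0$ will be chosen independently of $\nu$. Extend $v$ evenly in $x$ and in $y$. It is continuous, $v(0)=0$, and $h=O(\nu)$.

We first show that $v$ is superharmonic. Its inward normal derivative on either half axis is $-|z|\,{\rm Im}(2h+zh')$, so it suffices to check that ${\rm Im}(2h+zh')\ge0$ there. The term in $\kappa$ contributes $2\nu\kappa(\nu\log|z|)+O(\nu^2)>0$. The last term contributes $M\nu^2$ times
$${\rm Im}\,(9iq-3iq^2-4q^2+2q^3)\ge9\,{\rm Re}\,q-9|q|^2\ge0,$$
since $|q|\le1$ and ${\rm Re}\,q\ge|q|^2$ in the quadrant. The origin is a removable point.

On $\mathbb R$ one has $v\ge\nu^2x^2/2-M\nu^2x^4$. For small $\nu$ this implies the second condition in (6.1).

For the first condition we use the two bounds
$$2x^2+v\ge2x^2-|h||z|^2,\qquad2x^2+v\ge|z|^2(1-|1+h|).$$
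By the first, $2x^2+v\ge-e^{-2\Lambda/\nu}$ when $|z|\le e^{-\Lambda/\nu}$, and $2x^2+v\ge0$ unless $\arg z=\pi/2-O(\sqrt\nu)$. In the remaining sector put $\sigma=\nu\log|z|$. Since ${\rm Re}(3iq-q^2)\le-|q|^2$, Taylor's formula gives, uniformly,
$$|1+h|^2-1\le\nu^2\big[1+\kappa(\sigma)^2-\pi\kappa'(\sigma)-2M|q|^2+o(1)\big].$$
For $e^{-\Lambda/\nu}\le|z|\le1$ this is negative by (6.2). For $|z|\ge1$ one has $|q|\ge1/2$, and it is negative if $M$ is large.

So (6.1) holds with $\mu=e^{-2\Lambda/\nu}$. As $v(0)=0$, we get $\phi_\mu(0)=0$. ∎

## 7. The closing of the gap for $\epsilon>1$

Let $U=x^4-2\epsilon^2x^2$ with $\epsilon>1$. We know that $\mu_c>0$. Take $\alpha$ small, then $M$ large, then $\mu$ large. The function $M\log|\cos\alpha z|$ is then admissible and vanishes at $0$, so $\mu_c<\infty$. By (3.1), $0\in S_{\mu_c}$.

In this section a missing index means $\mu=\mu_c$. The set $J$ is an interval $(-d,d)$.

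*Proof of Theorem 4(a).* First, $\pm d\in\Omega$. Indeed $u-2y^2$ is superharmonic, $u\ge0$, and $u(x)\ge c(d-x)$ just to the left of $d$. Apply the minimum principle in the disc $|z-d|<r$ slit along $[d-r,d-r/2]$. It gives $u(d)\ge c'r-2r^2$, which is positive for small $r$. Consequently $S\subset J$.

By symmetry $\phi(z)=\tilde\phi(z^2)$. Here $\tilde\phi(Z)$ is the largest subharmonic function which is at most $|Z|-{\rm Re}\,Z+\mu_c$ on $\mathbb C$ and at most $Z^2-2\epsilon^2Z$ on $[0,\infty)$.

For $a>0$, let $Z^*$ be the mirror image of $Z$ in the line ${\rm Im}\,Z=a$. Above this line, replace $\tilde\phi(Z)$ by $\max(\tilde\phi(Z),\tilde\phi(Z^*))$. The new function is subharmonic, because it is at least $\tilde\phi$ and agrees with it on the line. It obeys both constraints, because $|Z^*|\le|Z|$ above the line. So it equals $\tilde\phi$. Hence
$$\tilde\phi\ \text{ is nondecreasing in }{\rm Im}\,Z\ \text{ for }{\rm Im}\,Z\ge0.\tag{7.1}$$

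At a real point where $\tilde\phi$ is harmonic, (7.1) makes its second derivative along the axis nonpositive. Thus $\Phi$ is a concave function of $x^2$ on each interval of $(0,d)\setminus S$. It is negative there, so it cannot vanish at both ends of such an interval. Therefore $S=[-b,b]$.

Since $t(\mu_c)>0$, we have $b>0$ and $Q\not\equiv0$. So $Q<0$ on $S$ except at finitely many points.

For $0<\mu<\mu_c$ the function $\Phi_\mu$ is harmonic and even near $0$, so $Q_\mu(0)=0$. By (3.4), $Q(0)=0$. Since $Q$ is even, its square root $G=-2\pi i\rho$ extends holomorphically through $0$. As $\rho\ge0$, the zero of $G$ has even order $k\ge2$. Now
$$2\partial_Z\tilde\phi=\frac{U'(z)+G(z)}{2z}=2Z-2\epsilon^2+O(|Z|^{(k-1)/2}).$$
If $k\ge4$, then $\tilde\phi$ decreases along the positive imaginary axis near $0$, contrary to (7.1). So $k=2$. ∎

*Proof of Theorem 4(b).* We first differentiate $\phi_\mu$ at $\mu_c$. Let $\mu\ge\mu'>0$ and $\lambda\ge\sqrt{\mu/\mu'}$. Then $2y^2+\mu-\lambda^2u_{\mu'}(z/\lambda)$ is admissible for $\mu$, so
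$$\Omega_\mu\subset\lambda\Omega_{\mu'}.\tag{7.2}$$
In particular $\Omega$ is star-shaped, and its Green function $g$ with pole at $0$ tends to zero on $\partial\Omega$.

Put $\omega_\mu=(\phi_\mu-\phi)/(\mu-\mu_c)$ and $\mu^+=\max(\mu,\mu_c)$. By (3.1), $0\le\omega_\mu\le1$. The function $1-\omega_\mu$ is subharmonic in $\Omega_{\mu^+}\setminus S_{\mu^+}$ and vanishes continuously on $\partial\Omega_{\mu^+}$. By (7.2) and the maximum principle, it is at most $Cg(z/\lambda)$ there, with $\lambda\to1$ as $\mu\to\mu_c$.

When $\mu$ is close to $\mu_c$, the function $\omega_\mu$ is harmonic on any given compact subset of $\Omega\setminus S$. By (3.4), it also vanishes on the axis near any given point where $Q<0$. So every limit of $\omega_\mu$ is a bounded harmonic function on $\Omega\setminus S$, equal to $1$ on $\partial\Omega$ and to $0$ on $S$ outside a finite set. There is only one such function, the harmonic measure $\omega$ of $\partial\Omega$.

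By Hopf's lemma, $\omega=(\beta+O(|z|))|y|$ near $0$, with $\beta>0$. By odd reflection, $\omega_\mu/|y|\to\omega/|y|$ uniformly on any fixed small annulus around $0$. On such an annulus,
$$\Phi_\mu=\Phi+(\mu-\mu_c)\big(\beta+O(|z|)+o(1)\big)|y|.\tag{7.3}$$

Now take $U^0=x^4/4-x^2$. By part (a), the equation $\int_0^\zeta\rho_1^0=\int_0^z\rho$ defines a real conformal map near $0$ with $\Phi=\Phi^0_1\circ\zeta$. One has $2g_1=(1+O(|z|))|y|$ near $0$. So (1.2) and odd reflection give, on such an annulus,
$$\Phi_\tau^0\circ\zeta=\Phi+(\tau-1)\big(\zeta'(0)+O(|z|)+o(1)\big)|y|.\tag{7.4}$$

Put $c_1=\zeta'(0)/\beta$ and $c_2=1/\zeta'(0)$. Given $\eta>0$, choose $\tau_\pm=1+(s\pm\eta)\hbar^{2/3}+O(\hbar)$ in $\hbar\mathbb N$. By (7.3) and (7.4), on every small enough fixed annulus,
$$\Phi^0_{\tau_-}\circ\zeta+c\hbar^{2/3}|y|\le\Phi_\mu\le\Phi^0_{\tau_+}\circ\zeta-c\hbar^{2/3}|y|.$$
By Lemma 2, $\Gamma_\mu$ viewed at $(0,c_2\hbar^{1/3})$ lies asymptotically between $K^{\rm II}_{s-\eta}$ and $K^{\rm II}_{s+\eta}$. Letting $\eta\to0$, we see that it tends to $K_s^{\rm II}$.

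This limit is unchanged when $\mu$ moves by $O(\hbar^{5/6})$. So (2.6) and (2.7) complete the proof, as for Theorem 2. ∎

## Appendix

For a Gaussian chain the problem (1.6) can be solved by hand, which gives a check of Theorem 1. Let $U=(\cosh\gamma-1)x^2$ with $\gamma>0$. Put $z=b\cosh w$ with ${\rm Re}\,w\ge0$, where $b^2=2\mu/(\gamma\sinh\gamma)$. Inside the ellipse ${\rm Re}\,w<\gamma/2$, define
$$\phi={\rm Re}\Big[U(z)-2\sinh\gamma\int_b^z\sqrt{\xi^2-b^2}\,d\xi\Big],\tag{A.1}$$
and outside it let $\phi=2y^2+\mu$.

Inside, $z+\partial_z\phi=b\cosh(w-\gamma)$, which equals $\bar z$ on the ellipse. So the two expressions have the same gradient there. They also have the same value, as one checks at $w=\gamma/2$.

In the upper half of the ellipse, $\partial_y(2y^2-\phi)$ is harmonic with nonpositive boundary values. Hence $\phi\le2y^2+\mu$, and $\phi$ is admissible. It is harmonic wherever it touches neither obstacle, so it equals $\phi_\mu$. Therefore
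$$\rho_\mu(x)=\frac{\sinh\gamma}\pi\sqrt{b^2-x^2},\qquad t(\mu)=b^2\cosh\frac\gamma2\,\sinh\frac\gamma2=\frac\mu\gamma.\tag{A.2}$$
This agrees with the semicircle law found in the appendix of [1], and with the exact levels $\mu_k=\hbar\gamma(k+\frac12)$.

For general $U$, the function $z+\partial_z\phi_\mu$ equals $\bar z$ on $\partial\Omega_\mu\setminus S_\mu$. On the two sides of the support it equals $x+\frac12U'(x)\mp i\pi\rho_\mu(x)$. Thus the unknown function in the equation of [10] is the Schwarz function of the free boundary.
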